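\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\tf}{\widetilde{f}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\title{Distributed Nonconvex Optimization for Sparse Representation\\ without Lipschitz Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization, over a time-varying digraph, of a sum of private nonconvex losses plus a difference-of-convex (DC) penalty. The DSparsA algorithm of Sun and Scutari is known to reach d-stationary solutions when the losses and the concave part of the penalty have Lipschitz gradients. We weaken this hypothesis in two ways. i) If the gradients are only $\nu$-H\"older, $0<\nu<1$, the unmodified algorithm keeps its guarantee for all nonsummable step-sizes with $\sum_n(\alpha^n)^{(1+\nu)/(1-\nu)}<\infty$. For step-sizes decreasing to zero, this condition is also \emph{necessary}. In particular, square summability suffices if and only if $\nu\ge1/3$. ii) If the penalty and the private losses also have \emph{nondifferentiable} concave parts, every limit point of a deterministic variant of DSparsA is d-stationary. The variant sends no additional variables, evaluates no function values, and requires no finite-max or semialgebraic structure. Neither guarantee assumes bounded (sub)gradients.
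\end{abstract}

\noindent\textbf{Index Terms:} Distributed statistical learning, nonsmooth DC optimization, d-stationarity, H\"older gradient, time-varying network.

\section{Introduction}

Sparse models are commonly learned by balancing a loss against a nonconvex surrogate of the cardinality function. When the data are spread over $I$ agents, this leads to
\begin{equation}\tag{P}\label{P}
\min_{x\in\K}\ U(x)\triangleq\sum_{i=1}^I\big(f_i(x)-\psi_i(x)\big)+G^+(x)-G^-(x).
\end{equation}
The differentiable function $f_i$ and the convex, possibly nonsmooth, function $\psi_i$ are known only to agent $i$. All agents know the closed convex set $\K\subseteq\R^m$, the convex function $G^+$, and the differentiable function $G^-$. The regularization weight is absorbed in these functions.

Sun and Scutari \cite{SS17} treated the case where $\psi_i=0$ and $\nabla f_i,\nabla G^-$ are Lipschitz. Their algorithm, DSparsA, combines successive convex approximation (SCA) and gradient tracking \cite{NEXT} with push-sum averaging \cite{KDG,NO}. Their main theorem states that, with nonsummable and square-summable step-sizes, the agents reach consensus and all limit points are d(irectional)-stationary.

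Several standard models fall outside that theorem. The $\ell_1-\ell_2$ penalty \cite{YLHX} and the capped $\ell_1$ penalty subtract a nondifferentiable convex function, and robust $\ell_r$ losses with $1<r<2$ have only H\"older gradients. Covering them raises three difficulties: i) the tracking error is no longer proportional to the distance traveled; ii) at a concave kink, a single subgradient cannot certify d-stationarity; and iii) the agents hold different estimates, so they may disagree on whether a trial linearization is worth following.

To our knowledge, later distributed methods do not resolve these difficulties. Constant step-sizes and a sublinear rate were obtained in \cite{SS19}. On static graphs, second-order guarantees for smooth problems are given in \cite{DSK}, and rates under the Kurdyka--\L ojasiewicz property in \cite{CCS}. All these results for gradient tracking assume Lipschitz gradients. The generalized smoothness of \cite{BW} still implies locally Lipschitz gradients. The nonsmooth distributed methods of \cite{SMPK,KS} reach Clarke or DC critical points, at which first-order descent directions may remain.

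More is known in the centralized setting. For H\"older gradients, the usual step-size condition is $\sum_n(\alpha^n)^{1+\nu}<\infty$; see \cite{LHLT}, which also allows noise. D-stationary points are computed in \cite{PRA,FY} when the subtracted function is a finite maximum of smooth functions, and \cite{LHP} treats broader DC programs. A penalty-based decomposition also appears in \cite{PRA}, but not for time-varying digraphs. General nonsmooth objectives are handled in \cite{GH} by random exploration and comparison of objective values.

This paper extends the main theorem of \cite{SS17} under the same network assumptions. Theorems~\ref{th:holder} and~\ref{th:sharp} determine exactly which step-sizes decreasing to zero make DSparsA work with H\"older gradients. Theorem~\ref{th:nonsmooth} adds the nonsmooth terms $\psi_i$ and retains d-stationarity of every limit point. Its main device is a private gate, by which each agent decides alone whether to follow a trial linearization.

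We borrow several ideas. Our merit function follows \cite{SS19}. Trading a H\"older term for a quadratic term plus an error is standard \cite{Nes}. Nearly active minorants come from \cite{PRA}, linearization at a displaced point is used in \cite{FY}, and exploration with an acceptance test in \cite{GH}. Our counterexample builds on functions that are nonconstant along an arc of critical points \cite{Whi,Nor}; fractal constructions were used against the subgradient method in \cite{Rio}.

\section{Distributed Learning Model}

Fix $\nu\in(0,1]$ and put $\omega(t)\triangleq t+t^\nu$. This modulus covers H\"older maps, Lipschitz maps, and their sums.

\medskip\noindent\textbf{Assumption A (Problem setup).}
\begin{itemize}
\item[(A1)] $\K$ is nonempty, closed, and convex, and $G^+:\K\to\R$ is convex and lower semicontinuous.
\item[(A2)] Each $f\in\{f_1,\dots,f_I,G^-\}$ is $C^1$ on an open set containing $\K$, and $\norm{\nabla f(x)-\nabla f(x')}\le L\,\omega(\norm{x-x'})$ on $\K$.
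\item[(A3)] Each $\psi_i:\R^m\to\R$ is convex, and $\norm{\xi}\le L_\psi(1+\norm{x})$ whenever $\xi\in\partial\psi_i(x)$ and $\dist(x,\K)\le1$.
\item[(A4)] $U$ is bounded below on $\K$.
\end{itemize}
The setting of \cite{SS17} corresponds to $\nu=1$ and $\psi_i=0$; lower semicontinuity is implicit there, since it makes the subproblems solvable. If $\K$ is compact, every finite convex function satisfies A3.

\medskip\noindent\textbf{Example \#1 (Robust sparse regression):} Take $f_i(x)=\norm{A_ix-b_i}_r^r$ with $1<r\le2$, so that $\nu=r-1$. All penalties tabulated in \cite{SS17} are admissible. So are $\norm{x}_1-\norm{x}_2$ and $\sum_j\min\{|x_j|,a\}=\norm{x}_1-\sum_j(|x_j|-a)_+$: let each $\psi_i$ be $1/I$ times the subtracted term.

\medskip\noindent\textbf{Example \#2 (Robust sparse PCA):} Maximizing $\sum_i\norm{D_ix}_1$ minus a sparsity penalty over the unit ball is an instance of \eqref{P} with $f_i=0$ and $\psi_i(x)=\norm{D_ix}_1$. Here the kinks depend on private data.

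\medskip\noindent\textbf{Network Topology.} In slot $n$, agent $j$ can send to agent $i$ if $(j,i)$ belongs to the edge set $\mathcal E[n]$.

\medskip\noindent\textbf{Assumption B (On the graph connectivity).} For some integer $B\ge1$, the digraph on $\{1,\dots,I\}$ with edges $\bigcup_{n=kB}^{(k+1)B-1}\mathcal E[n]$ is strongly connected for every $k\ge0$.

\begin{definition}[d-stationarity]
We call $x^*\in\K$ d-stationary if the directional derivative $U'(x^*;x-x^*)$ is nonnegative for every $x\in\K$.
\end{definition}

Write $h\triangleq\sum_if_i-G^-$ and $\psi\triangleq\sum_i\psi_i$. Let $g$ equal $G^+$ on $\K$ and $+\infty$ elsewhere, and define
\[
R(x,\zeta)\triangleq\norm{x-\prox_g(x-\nabla h(x)+\zeta)}.
\]
Since $\prox_g$ is nonexpansive, $R$ is uniformly continuous on $\K\times\R^m$. It vanishes exactly when $\zeta-\nabla h(x)\in\partial g(x)$. Thus, if $\psi=0$, a point $x$ is d-stationary if and only if $R(x,0)=0$.

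\section{Algorithm Design}

Agent $i$ keeps a copy $x_i^n$ of $x$, a tracking variable $y_i^n$, and a weight $\phi_i^n$. Initially $x_i^0\in\K$ is arbitrary, $y_i^0=\nabla f_i(x_i^0)$, and $\phi_i^0=1$. Steps 1 and 2 below are those of \cite{SS17}, apart from a gate $\theta_i^n\in\{0,1\}$.

\medskip\noindent\textbf{Step 1: Local SCA.} With $q_i^n\triangleq Iy_i^n-\nabla G^-(x_i^n)$, agent $i$ computes
\begin{equation}\label{sca}
\begin{gathered}
\tx_i^n=\arg\min_{x\in\K}\ \tf_i(x;x_i^n)+\ip{q_i^n-\nabla f_i(x_i^n)}{x}+G^+(x),\\
d_i^n=\tx_i^n-x_i^n,\qquad v_i^n=x_i^n+\theta_i^n\alpha^nd_i^n.
\end{gathered}
\end{equation}

\noindent\textbf{Assumption C (On the surrogate functions).} For each $y\in\K$, the function $\tf_i(\cdot;y)$ is $C^1$ near $\K$. For all $x,y,y'\in\K$:
\begin{itemize}
\item[(C1)] $\nabla\tf_i(x;x)=\nabla f_i(x)$;
\item[(C2)] $\tf_i(\cdot;y)$ is $\tau$-strongly convex on $\K$, with $\tau>0$;
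\item[(C3)] $\norm{\nabla\tf_i(x;y)-\nabla\tf_i(x;y')}\le L\,\omega(\norm{y-y'})$.
\end{itemize}
The linearization $\tf_i(x;y)=\ip{\nabla f_i(y)}{x-y}+\frac\tau2\norm{x-y}^2$ always qualifies, after enlarging $L$.

\medskip\noindent\textbf{Step 2: Information mixing.} One round of communication yields
\begin{equation}\label{mix}
\begin{gathered}
\phi_i^{n+1}=\sum_ja_{ij}^n\phi_j^n,\qquad
x_i^{n+1}=\frac1{\phi_i^{n+1}}\sum_ja_{ij}^n\phi_j^nv_j^n,\\
y_i^{n+1}=\frac1{\phi_i^{n+1}}\sum_ja_{ij}^n\big(\phi_j^ny_j^n+\nabla f_j(x_j^{n+1})-\nabla f_j(x_j^n)\big).
\end{gathered}
\end{equation}

\noindent\textbf{Assumption D (On the weighting matrix).} Each $A[n]=(a_{ij}^n)$ is column stochastic. Its entry $a_{ij}^n$ is at least $\kappa>0$ if $i=j$ or $(j,i)\in\mathcal E[n]$, and is zero otherwise.

\medskip\noindent\textbf{Assumption E (On the step-size).} We have $\alpha^n\in(0,1]$ and $\sum_n\alpha^n=\infty$. If $\nu<1$, then
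\begin{equation}\label{step}
\sum_n(\alpha^n)^p<\infty,\qquad p\triangleq\frac{1+\nu}{1-\nu}.
\end{equation}
If $\nu=1$, then $\alpha^n\le\bar\alpha$ for all large $n$, where $\bar\alpha>0$ is the constant of Lemma~\ref{lem:descent}.

\medskip
DSparsA is the iteration \eqref{sca}--\eqref{mix} with all gates equal to one. Let $z^n\triangleq\frac1I\sum_i\phi_i^nx_i^n$.

\begin{theorem}\label{th:holder}
Let Assumptions A--E hold, with all $\psi_i=0$. Every run of DSparsA has the following properties:
\begin{enumerate}
\item[(1)] $R(z^n,0)\to0$, and every limit point of $\{z^n\}$ is d-stationary;
\item[(2)] $\norm{x_i^n-z^n}\to0$ for all $i$;
\item[(3)] $\{z^n\}$ is bounded if $U$ has bounded sublevel sets in $\K$;
\item[(4)] $\sum_n\alpha^n\max_i\norm{d_i^n}^2<\infty$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:sharp}
For each $\nu\in(0,1)$ there is a dimension $m$ with the following property. Let $\alpha^n\in(0,1]$ be nonincreasing, with $\alpha^n\to0$ and $\sum_n(\alpha^n)^p=\infty$. Then there is an instance satisfying Assumptions A--D, with $I=1$, $G^\pm=\psi_1=0$, and $\K$ a ball in $\R^m$, on which a run of DSparsA has a limit point that is not d-stationary.
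\end{theorem}

When $\psi\ne0$, inserting a subgradient into DSparsA is not enough, for the reason noted in \cite{PRA}. Take $I=1$ and $U(x)=x^2/2-\max\{-x,0\}$ on $[-1,1]$, with the linearized surrogate, $\tau=1$, and $\alpha^n<1$. From any $x^0>0$ we get $x^{n+1}=(1-\alpha^n)x^n\to0$, yet $U'(0;-1)=-1$. We therefore add a third step.

\medskip\noindent\textbf{Step 3: Probing and gating.} Agent $i$ temporarily replaces $\psi_i$ by a linear function with slope $\zeta_i$. The slope is a subgradient at a displaced point $x_i+u_\ell$, so it can come from the far side of a kink. The price is a model error of at most $\varepsilon_\ell$ per agent. An agent opens its gate only if its direction is long enough to outweigh this error.

The agents need not agree. If all gates stay closed, $z^n$ does not move and the model error costs nothing. If one gate opens, that agent alone produces a decrease of the model. The constant in this decrease is unknown, so an agent raises its own threshold slightly each time it opens.

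\medskip\noindent\textbf{Assumption F (On the probes).} The following sequences are fixed in advance and shared by the agents, as the step-sizes are.
\begin{itemize}
\item[(F1)] Probes and tolerances: $u_0=0$, $\varepsilon_0=0$, and $0<\norm{u_\ell}\le1$, $\varepsilon_\ell>0$ for $\ell\ge1$. Moreover, $\varepsilon_\ell\log\ell\to0$, $\norm{u_\ell}/\varepsilon_\ell\to0$, and every unit vector is a limit point of the sequence $u_\ell/\norm{u_\ell}$.
\item[(F2)] A schedule $\ell(1),\ell(2),\dots$ of nonnegative integers, in which each $\ell\ge1$ recurs with bounded gaps. The bound may depend on $\ell$.
\item[(F3)] Positive integers $T_k$ with $T_k/\log k\to\infty$.
\end{itemize}

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1: Gated DSparsA}
\smallskip\hrule\smallskip
\noindent\textbf{Data:} the initialization above, slopes $\zeta_i=0$, counters $N_{i,\ell}=0$, and $n_1=0$.

\noindent For each epoch $k=1,2,\dots$, put $\ell=\ell(k)$, $n_k'=n_k+T_k$, and $n_k''=n_k+2T_k$. Each agent $i$ does the following.
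\begin{itemize}
\item[\texttt{[S.1]}] Run \eqref{sca}--\eqref{mix} with $\theta_i^n=0$ for $n_k\le n<n_k'$.
\item[\texttt{[S.2]}] At the current $x_i$, take any $\xi\in\partial\psi_i(x_i)$ and $\xi'\in\partial\psi_i(x_i+u_\ell)$. Put $\zeta_i^+=\xi'$ if $\ip{\xi'-\xi}{u_\ell}\le\varepsilon_\ell$, and $\zeta_i^+=\xi$ otherwise. Set $y_i\leftarrow y_i-(\zeta_i^+-\zeta_i)/\phi_i$, and then $\zeta_i\leftarrow\zeta_i^+$.
\item[\texttt{[S.3]}] Run \eqref{sca}--\eqref{mix} with $\theta_i^n=0$ for $n_k'\le n<n_k''$.
\item[\texttt{[S.4]}] If $\norm{d_i^{n_k''}}\ge\omega\big(\sqrt{\varepsilon_\ell\log(2+\ell+N_{i,\ell})}\big)$, set $\theta_i=1$ and increase $N_{i,\ell}$ by one. Otherwise set $\theta_i=0$.
\item[\texttt{[S.5]}] Run \eqref{sca}--\eqref{mix} with $\theta_i^n=\theta_i$ for $n_k''\le n<n_{k+1}$, where $n_{k+1}$ is the first index with $\sum_{n_k''\le n<n_{k+1}}\alpha^n\ge1$.
\end{itemize}
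\hrule\medskip

Let $\zeta^k$ be the sum of the slopes chosen in epoch $k$.

\begin{theorem}\label{th:nonsmooth}
Let Assumptions A--F hold. Every run of Algorithm 1, with any choice of subgradients, has the following properties:
\begin{enumerate}
\item[(1)] every limit point of $\{z^n\}$ is a d-stationary solution of \eqref{P};
\item[(2)] $\norm{x_i^n-z^n}\to0$ for all $i$;
\item[(3)] $\{z^n\}$ is bounded if $U$ has bounded sublevel sets in $\K$;
\item[(4)] if $\nu=1$, then $\sum_{k:\,\ell(k)=0}R(z^{n_k},\zeta^k)^2<\infty$.
\end{enumerate}
\end{theorem}

In words, the guarantee of \cite{SS17} survives both H\"older gradients and private concave kinks, and the only communication is still \eqref{mix}. The proofs are in Sec.~\ref{sec:proofs}.

\subsection{Discussion}

\noindent\texttt{On the choice of the step-size.} Since $p\ge2$ exactly when $\nu\ge1/3$, the square-summable rule of \cite{SS17} is valid on that range. For $\nu<1/3$, the sequence $\alpha^n=(n+1)^{-1/p}$ obeys that rule but fails by Theorem~\ref{th:sharp}. The choice $\alpha^n=1/(n+1)$ works for every $\nu$. Condition \eqref{step} is strictly weaker than $\sum_n(\alpha^n)^{1+\nu}<\infty$.

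\smallskip\noindent\texttt{On the choice of the probes.} One may take $\varepsilon_\ell=1/\ell$, $\norm{u_\ell}=1/\ell^2$, and $T_k=\lceil\log^2(k+1)\rceil$, and let $\ell(k)$ be the exponent of $2$ in $k$. If $g$ and $\psi$ are separable, as for capped $\ell_1$ with box constraints, the two directions $\pm(1,\dots,1)$ suffice in every dimension; see the end of Sec.~\ref{sec:nonsmooth}.

\smallskip\noindent\texttt{On rates.} For $\alpha^n=(n+1)^{-a}$ with $\frac{1-\nu}{1+\nu}<a<1$, Theorem~\ref{th:holder}(4) gives $\min_{n\le N}\max_i\norm{d_i^n}=O(N^{-(1-a)/2})$. The exponent can be made arbitrarily close to $\nu/(1+\nu)$, that of centralized first-order methods \cite{CGT}. For Algorithm 1, take $\nu=1$, a constant step-size at most $\bar\alpha$, and the schedule above. The smallest squared residual in Theorem~\ref{th:nonsmooth}(4) within $N$ rounds is then $O(\log^2N/N)$, which is the smooth rate of \cite{SS19} up to logarithms. This residual measures criticality; the d-stationarity guarantee is asymptotic.

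\smallskip\noindent\texttt{On boundedness.} In \cite[Th.~1]{SS17}, boundedness of $\{z^n\}$ is asserted whenever \eqref{P} has a solution. An extra hypothesis, such as the one in (3), is needed. Indeed, $f(x)=x^2e^{-x^2}$ on $\R$ has a minimizer and a Lipschitz gradient. Gradient iterates started at $x^0=2$ increase, and they diverge because $f$ has no stationary point in $(1,\infty)$.

\section{Convergence Analysis}\label{sec:proofs}

The function $\omega$ is increasing and subadditive, and
\begin{equation}\label{omega}
t\le\omega(t),\qquad a^\nu\omega(t)\le\omega(at)\le a\,\omega(t)\quad\text{for }a\ge1.
\end{equation}
Unless stated otherwise, $C$ denotes positive constants depending only on $I,B,\kappa,L,\tau,\nu$. The three lemmas below apply to both algorithms. In them, $\zeta=\sum_i\zeta_i$ is the current total slope, which is zero for DSparsA.

Put $\pi_i^n\triangleq\phi_i^n/I$ and $D^n\triangleq\max_i\theta_i^n\norm{d_i^n}$. The matrix $W^n$ with entries $a_{ij}^n\phi_j^n/\phi_i^{n+1}$ is row stochastic, so all $x_i^n$ lie in $\K$. Column stochasticity of $A[n]$ gives $\sum_i\pi_i^n=1$, $(\pi^{n+1})^\top W^n=(\pi^n)^\top$, and
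\begin{equation}\label{inv}
z^{n+1}=z^n+\alpha^n\sum_i\pi_i^n\theta_i^nd_i^n,\qquad
\sum_i\phi_i^ny_i^n=\sum_i\nabla f_i(x_i^n)-\zeta.
\end{equation}
The slope change in \texttt{[S.2]} preserves the second identity.

\subsection{Tracking errors and descent}

\begin{lemma}\label{lem:net}
There are $\beta,\rho\in(0,1)$ and $\varrho\in(\frac12,1)$, depending only on $I,B,\kappa,\nu$, and error measures $X^n,E^n\ge0$, such that $\phi_i^n\ge\beta$ and
\begin{equation}\label{err}
\norm{x_i^n-z^n}\le X^n,\qquad\omega(X^n)\le E^n,\qquad\norm{q_i^n-\nabla h(z^n)+\zeta}\le CE^n.
\end{equation}
Each execution of \eqref{sca}--\eqref{mix} gives
\begin{equation}\label{rec}
X^{n+1}\le\rho X^n+4\alpha^nD^n,\qquad E^{n+1}\le\varrho E^n+C\omega(\alpha^nD^n).
\end{equation}
Step \texttt{[S.2]} leaves $X^n$ unchanged and increases $E^n$ by at most $C\max_i\norm{\zeta_i^+-\zeta_i}$.
\end{lemma}

\begin{proof}
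We may assume $\kappa\le1/2$. Put $\beta=\kappa^{IB}$. Any $IB$ consecutive slots contain $I-1$ complete blocks of Assumption B. Each block enlarges the set of agents reached from a given agent, until all are reached. Hence every entry of $A[n+IB-1]\cdots A[n]$ is at least $\beta$. This gives $\phi_i^n\ge\beta$ for $n\ge IB$; for smaller $n$, use $\phi_i^n\ge\kappa^n$.

It follows that the $(i,j)$ entry of $W^{n+IB-1}\cdots W^n$ is at least $\beta\pi_j^n$. This product therefore contracts $\osc(x)\triangleq\max_{i,j}\norm{x_i-x_j}$ by the factor $1-\beta$, and no single $W^n$ increases $\osc$. With $\rho=(1-\beta)^{1/(IB)}$, define the seminorms
\[
|x|_n=\sup_{t\ge0}\rho^{-t}\osc(W^{n+t-1}\cdots W^nx).
\]
They satisfy $\osc(x)\le|x|_n\le2\osc(x)$ and $|W^nx|_{n+1}\le\rho|x|_n$.

Let $X^n=|x^n|_n$ and $Y^n=|y^n|_n$. The recursion for $X^n$ follows from $x^{n+1}=W^nv^n$. Also, $\norm{x_i^{n+1}-x_i^n}\le X^n+\alpha^nD^n$. By \eqref{mix}, A2, and \eqref{omega},
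\[
Y^{n+1}\le\rho Y^n+C_1\big(\omega(X^n)+\omega(\alpha^nD^n)\big),\qquad
\omega(X^{n+1})\le\rho^\nu\omega(X^n)+4\omega(\alpha^nD^n).
\]
Take $\varrho=(1+\rho^\nu)/2$ and $E^n=Y^n+\max\{1,C_1/(\varrho-\rho^\nu)\}\,\omega(X^n)$. This proves \eqref{rec}. The first two bounds in \eqref{err} are immediate. The third follows from \eqref{inv}, A2, and $\norm{Iy_i^n-\sum_j\phi_j^ny_j^n}\le IY^n$. The claim about \texttt{[S.2]} follows from $\phi_i^n\ge\beta$.
\end{proof}

\begin{lemma}\label{lem:sub}
For every agent $i$ and all slots $n,t$ in which the same slopes are used,
\begin{align}
g(\tx_i^n)-g(x_i^n)+\ip{q_i^n}{d_i^n}&\le-\tau\norm{d_i^n}^2,\label{opt}\\
R(z^n,\zeta)&\le C\big(\omega(\norm{d_i^n})+E^n\big),\label{res}\\
\norm{d_i^n-d_i^t}&\le C\big(\omega(\norm{z^n-z^t})+E^n+E^t\big).\label{stab}
\end{align}
\end{lemma}

\begin{proof}
Optimality in \eqref{sca} means that
\[
s_i^n\triangleq-q_i^n-\big[\nabla\tf_i(\tx_i^n;x_i^n)-\nabla f_i(x_i^n)\big]\in\partial g(\tx_i^n).
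\]
By C1 and C2, the inner product of the bracket with $d_i^n$ is at least $\tau\norm{d_i^n}^2$. The subgradient inequality then gives \eqref{opt}.

Inserting $\nabla\tf_i(\tx_i^n;\tx_i^n)=\nabla f_i(\tx_i^n)$ shows that the bracket has norm at most $2L\omega(\norm{d_i^n})$. Since $\tx_i^n=\prox_g(\tx_i^n+s_i^n)$,
\[
R(z^n,\zeta)\le2\norm{z^n-\tx_i^n}+\norm{s_i^n+\nabla h(z^n)-\zeta},
\]
and \eqref{err} gives \eqref{res}. Finally, monotonicity of $\partial g$, together with C2, C3, and A2, yields
\[
\tau\norm{\tx_i^n-\tx_i^t}\le2L\omega(\norm{x_i^n-x_i^t})+\norm{q_i^n-q_i^t}.
\]
Combining this with \eqref{err} and A2 proves \eqref{stab}.
\end{proof}

Define the merit function
\[
V_\zeta^n\triangleq h(z^n)-\ip{\zeta}{z^n}+\sum_i\pi_i^ng(x_i^n).
\]
Put $\chi^n=(\alpha^n)^p$ if $\nu<1$, and $\chi^n=0$ if $\nu=1$.

\begin{lemma}\label{lem:descent}
There are $\bar\alpha,c>0$, depending only on $I,B,\kappa,L,\tau,\nu$, with the following property. If the slopes are fixed and $\alpha^n\le\bar\alpha$ for $a\le n<b$, then, whatever the gates,
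\[
V_\zeta^b\le V_\zeta^a-c\sum_{n=a}^{b-1}\alpha^n(D^n)^2+C(E^a)^2+C\sum_{n=a}^{b-1}\chi^n.
\]
\end{lemma}

\begin{proof}
Convexity of $g$ and $(\pi^{n+1})^\top W^n=(\pi^n)^\top$ give
\begin{equation}\label{jensen}
\sum_i\pi_i^{n+1}g(x_i^{n+1})\le\sum_i\pi_i^n\big[g(x_i^n)+\theta_i^n\alpha^n\big(g(\tx_i^n)-g(x_i^n)\big)\big].
\end{equation}
Write $\omega_n=\omega(\alpha^nD^n)$. By A2 and \eqref{inv},
\[
h(z^{n+1})\le h(z^n)+\ip{\nabla h(z^n)}{z^{n+1}-z^n}+C\alpha^nD^n\omega_n.
\]
Add these inequalities and use \eqref{inv}, \eqref{err}, \eqref{opt}, and $\pi_i^n\ge\beta/I$. With $c=\tau\beta/(4I)$,
\begin{equation}\label{one}
\begin{aligned}
V_\zeta^{n+1}-V_\zeta^n&\le-4c\alpha^n(D^n)^2+C\alpha^nD^n(E^n+\omega_n)\\
&\le-2c\alpha^n(D^n)^2+C\alpha^n\big((E^n)^2+\omega_n^2\big).
\end{aligned}
\end{equation}

By \eqref{rec} and convexity of the square, $(E^{n+1})^2\le\varrho(E^n)^2+C\omega_n^2$. Set $\widehat\alpha_n=\sum_{j=n}^{b-1}\varrho^{j-n}\alpha^j$, so that $\alpha^n\le\widehat\alpha_n\le\bar\alpha/(1-\varrho)$. Unroll the recursion and exchange the order of summation. The error terms in \eqref{one} then add up to at most
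\[
C(E^a)^2+C_2\sum_{n=a}^{b-1}\widehat\alpha_n\big[(\alpha^nD^n)^2+(\alpha^nD^n)^{2\nu}\big].
\]
Choose $\bar\alpha$ with $C_2\bar\alpha^2/(1-\varrho)\le c/2$. The first term in the bracket contributes at most $\frac c2\alpha^n(D^n)^2$, and so does the second if $\nu=1$. If $\nu<1$, Young's inequality gives
\[
C_2\widehat\alpha_n(\alpha^nD^n)^{2\nu}\le C_2\widehat\alpha_n^{1+\nu}\big(\alpha^n(D^n)^2\big)^\nu\le\frac c2\alpha^n(D^n)^2+C\widehat\alpha_n^{\,p}.
\]
Minkowski's inequality gives $\sum_{n=a}^{b-1}\widehat\alpha_n^{\,p}\le(1-\varrho)^{-p}\sum_{n=a}^{b-1}(\alpha^n)^p$. Summing \eqref{one} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:holder}}

Assumption E implies that $\sum_n\chi^n<\infty$ and that $\alpha^n\le\bar\alpha$ eventually. By convexity, $V_0^n\ge U(z^n)\ge\inf_\K U$. Lemma~\ref{lem:descent} therefore shows that $\sum_n\alpha^n(D^n)^2<\infty$ and that $U(z^n)$ is bounded above. This proves (4) and (3). In particular, $\alpha^nD^n\to0$. By \eqref{rec}, $E^n\to0$, which proves (2).

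Fix $\eta>0$ and let $\mathcal N=\{n:R(z^n,0)\ge\eta\}$. By \eqref{res}, $D^n$ is bounded away from zero for large $n\in\mathcal N$. Hence
\[
\sum_{n\in\mathcal N}\alpha^n<\infty,\qquad\sum_{n\in\mathcal N}\alpha^nD^n<\infty.
\]
The first bound shows that the complement of $\mathcal N$ is infinite. For large $n$, let $t(n)$ be the last index $t\le n$ outside $\mathcal N$. Then $t(n)\to\infty$, and
\[
\norm{z^n-z^{t(n)}}\le\alpha^{t(n)}D^{t(n)}+\sum_{j\in\mathcal N,\ j>t(n)}\alpha^jD^j\longrightarrow0.
\]
Uniform continuity of $R$ gives $\limsup_nR(z^n,0)\le\eta$. As $\eta$ is arbitrary, (1) follows.\qed

\subsection{Proof of Theorem~\ref{th:sharp}}

The iterates will circle a closed curve forever. They climb along a fractal part of it, where the gradient tends to zero, and descend along a straight part, where it does not. In this subsection, constants hidden in $\lesssim$, $\gtrsim$, and $\asymp$ depend only on $\nu$. We use two classical results.

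\begin{itemize}
\item[(a)] \emph{Assouad's embedding theorem \cite{Ass}, applied to the circle.} There are an integer $m_0$ and a $1$-periodic map $\gamma:\R\to\R^{m_0}$ with $\norm{\gamma(t)-\gamma(t')}\asymp\dist(t-t',\Z)^{1/(1+\nu)}$.
\item[(b)] \emph{Whitney's extension theorem \cite[Ch.~VI, Th.~4]{Ste}.} Let $x^n\in\R^m$, $b_n\in\R$, and $g_n\in\R^m$ be bounded sequences. Suppose that, for some $M$ and all $k,n$,
\begin{equation}\label{whitney}
\norm{g_n-g_k}\le M\norm{x^n-x^k}^\nu,\qquad|b_k-b_n-\ip{g_n}{x^k-x^n}|\le M\norm{x^n-x^k}^{1+\nu}.
\end{equation}
Then some $f\in C^1(\R^m)$ with $\nu$-H\"older gradient satisfies $f(x^n)=b_n$ and $\nabla f(x^n)=g_n$ for all $n$. (The data extend by continuity to the closure of $\{x^n\}$, where the cited theorem applies.)
\end{itemize}

\noindent\emph{The curve.} Let $e:\R\to\R^2$ be the $3$-periodic arclength parametrization of an equilateral triangle with unit sides, with vertices at integer times. Let $e_*$ be its derivative on $\mathcal S=(2,3)+3\Z$. Let $\mu$ be the continuous function with $\mu(0)=0$ whose slope is $0$ on $\mathcal S$ and $1/2$ elsewhere. Put $w(s)=\dist(s,\R\setminus\mathcal S)$, and define
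\[
\Gamma(s)=\big(e(s),\gamma(\mu(s))\big),\qquad b(s)=\frac{\mu(s)}4-\int_0^sw,\qquad H(s)=\big(-w(s)e_*,0\big).
\]
Since $\mu(s+3)=\mu(s)+1$ and $\int_0^3w=1/4$, these three functions are $3$-periodic.

Let $\Delta=\norm{\Gamma(s)-\Gamma(s')}$. We claim that
\begin{equation}\label{jet}
\norm{H(s)-H(s')}\lesssim\Delta^\nu,\qquad|b(s')-b(s)-\ip{H(s)}{\Gamma(s')-\Gamma(s)}|\lesssim\Delta^{1+\nu}.
\end{equation}
By periodicity, assume $|s-s'|\le3/2$. The triangle coordinates give $|s-s'|\le2\Delta\lesssim1$. Since $w$ is $1$-Lipschitz, the first estimate follows. Next, $|\mu(s)-\mu(s')|\le3/4$, so (a) gives $|\mu(s)-\mu(s')|\lesssim\Delta^{1+\nu}$. Since $w=w\ip{e_*}{e'}$ almost everywhere, the expression in the second estimate equals
\[
\frac{\mu(s')-\mu(s)}4+\int_s^{s'}\big(w(s)-w(t)\big)\ip{e_*}{e'(t)}\,dt.
\]
Its absolute value is $\lesssim\Delta^{1+\nu}+\Delta^2\lesssim\Delta^{1+\nu}$. This proves \eqref{jet}.

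\smallskip\noindent\emph{Separating the iterates.} Set $t_0=0$ and
\[
\sigma_n=\min\{(\alpha^n)^{1/(1-\nu)},2^{-t_n}\},\qquad t_{n+1}=t_n+\sigma_n^{1+\nu},\qquad J_n=\big(\gamma(t_n),2^{-t_n}\big).
\]
The sequence $\sigma_n$ is nonincreasing and tends to zero. Also $t_n\to\infty$: otherwise $\sigma_n^{1+\nu}=(\alpha^n)^p$ for all large $n$, and these terms are not summable. We have
\begin{equation}\label{sep}
\norm{J_{n+1}-J_n}\lesssim\sigma_n,\qquad\norm{J_n-J_k}\gtrsim\sigma_k\ge\sigma_n\quad\text{for }k<n.
\end{equation}
The upper bound follows from (a). For the lower bound, if $t_n-t_k\le1/2$, use (a) and $t_n-t_k\ge\sigma_k^{1+\nu}$. Otherwise, the last coordinates differ by at least $(1-2^{-1/2})2^{-t_k}\gtrsim\sigma_k$.

\smallskip\noindent\emph{The run.} Set $s_0=0$ and
\[
s_{n+1}=s_n+\alpha^nw(s_n)+\sigma_n^{1+\nu},\qquad x^n=\big(\Gamma(s_n),J_n\big)\in\R^{2m_0+3}.
\]
Prescribe $b_n=b(s_n)$ and $g_n=(x^n-x^{n+1})/\alpha^n$.

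Let $s_n'=s_n+\alpha^nw(s_n)$. Either $s_n'=s_n$, or both points lie in the closure of one component of $\mathcal S$, because $\alpha^n\le1$. In both cases, $\Gamma(s_n')-\Gamma(s_n)=-\alpha^nH(s_n)$. Moreover, $\norm{\Gamma(s_{n+1})-\Gamma(s_n')}\lesssim\sigma_n$. With \eqref{sep}, this gives
\[
g_n=\big(H(s_n),0\big)+\eta_n,\qquad\norm{\eta_n}\lesssim\sigma_n/\alpha^n\le\sigma_n^\nu.
\]
By \eqref{sep} again, $\norm{\eta_n}\lesssim\norm{x^n-x^k}^\nu$ for every $k\ne n$. Together with \eqref{jet}, this proves \eqref{whitney}.

Let $f_1$ be the function given by (b). Let $\K$ be a ball whose interior contains the closures of the bounded sets $\{x^n\}$ and $\{x^n-g_n\}$. With $I=1$, the linearized surrogate, and $\tau=1$, DSparsA maps $x^n$ to $x^n-\alpha^ng_n=x^{n+1}$. Thus $\{x^n\}$ is a run.

Finally, $s_n\ge t_n\to\infty$ and $s_{n+1}-s_n\to0$. Along some subsequence, therefore, $s_n\to5/2$ modulo $3$ and $x^n$ converges. The limit $x^*$ is interior to $\K$, and $\norm{\nabla f_1(x^*)}=w(5/2)=1/2$. Hence $x^*$ is not d-stationary.\qed

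\subsection{Proof of Theorem~\ref{th:nonsmooth}}\label{sec:nonsmooth}

Here $C$ may also depend on $L_\psi$ and on the run, but never on $k$, $\ell$, or $i$. Write $z_k=z^{n_k}$, and define
\[
Q_k=\sum_{n=n_k''}^{n_{k+1}-1}\alpha^n(D^n)^2,\qquad M_k=\max_{j\le k}\big(1+\norm{z_j}+E^{n_j}\big),\qquad\delta_k=\varrho^{T_k}M_k^2.
\]
The average $z^n$ moves only in \texttt{[S.5]}, where the step-sizes add up to a number in $[1,2]$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{move}
\norm{z^n-z_k}\le\sqrt{2Q_k}\qquad(n_k\le n\le n_{k+1}).
\end{equation}

\noindent\emph{Errors within an epoch.} By Lemma~\ref{lem:net}, the copies used in \texttt{[S.2]} satisfy $\norm{x_i^{n_k'}-z_k}\le\varrho^{T_k}M_k$. By A3, both the old and the new slopes have norm at most $CM_k$. The error $E$ is thus at most $CM_k$ after \texttt{[S.2]}. Applying \eqref{rec} in \texttt{[S.3]} and \texttt{[S.5]}, with $\alpha^nD^n\le\sqrt{Q_k}$, gives
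\begin{equation}\label{epocherr}
E^{n_k''}\le C\varrho^{T_k}M_k\le C\sqrt{\delta_k},\qquad E^n\le E^{n_k''}+C\omega(\sqrt{Q_k})\quad(n_k''\le n\le n_{k+1}).
\end{equation}

With the notation of \texttt{[S.2]}, every $x$ satisfies
\[
\psi_i(x)\ge\psi_i(x_i+u_\ell)+\ip{\xi'}{x-x_i-u_\ell}\ge\psi_i(x_i)+\ip{\xi'}{x-x_i}-\ip{\xi'-\xi}{u_\ell}.
\]
For either choice of the slope, then, $\psi_i(x)\ge\psi_i(x_i)+\ip{\zeta_i^+}{x-x_i}-\varepsilon_\ell$. Moving the base point from $x_i$ to $z_k$ costs at most $CM_k\norm{x_i-z_k}\le C\delta_k$. Summing over $i$,
\begin{equation}\label{minor}
\psi(x)\ge\psi(z_k)+\ip{\zeta^k}{x-z_k}-I\varepsilon_{\ell(k)}-C\delta_k\qquad\text{for all }x.
\end{equation}

\noindent\emph{One open gate outweighs the model error.} Suppose that agent $i$ opens its gate in epoch $k$. Since the step-sizes in \texttt{[S.5]} add up to at least one, $\norm{d_i^n}\le\sqrt{Q_k}$ in some slot $n$ of \texttt{[S.5]}. By \eqref{stab}, \eqref{move}, and \eqref{epocherr},
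\begin{equation}\label{open}
\norm{d_i^{n_k''}}\le C\omega\big(\sqrt{Q_k+\delta_k}\big).
\end{equation}
Compare this with the test in \texttt{[S.4]}, using $C\omega(t)\le\omega(C^{1/\nu}t)$ for $C\ge1$. With $\ell=\ell(k)$, and $N$ the value of $N_{i,\ell}$ before the test, we obtain
\begin{equation}\label{pay}
\varepsilon_\ell\log(2+\ell+N)\le C_3(Q_k+\delta_k).
\end{equation}
Only finitely many triples $(i,\ell,N)$ satisfy $\log(2+\ell+N)<2IC_3/c$. Each triple corresponds to at most one opening, because the counter then increases. Hence, in every sufficiently late epoch in which some gate opens,
\begin{equation}\label{paid}
I\varepsilon_{\ell(k)}\le\frac c2(Q_k+\delta_k).
\end{equation}

Let $\Phi_k=V_0^{n_k}-\psi(z_k)$, so that $\Phi_k\ge U(z_k)\ge\inf_\K U$. We claim that, for all large $k$,
\begin{equation}\label{epoch}
\Phi_{k+1}\le\Phi_k-\frac c2Q_k+C\delta_k+C\sum_{n=n_k}^{n_{k+1}-1}\chi^n.
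\end{equation}
In a slot with all gates closed, $z^n$ is fixed and $V_0^n$ does not increase, by \eqref{jensen}. If no gate opens in epoch $k$, then $Q_k=0$ and \eqref{epoch} follows. Otherwise, apply Lemma~\ref{lem:descent} to the slots of \texttt{[S.5]} with $\zeta=\zeta^k$, and use \eqref{minor} at $x=z_{k+1}$. The bounds \eqref{epocherr} and \eqref{paid} then give \eqref{epoch}.

\smallskip\noindent\emph{Summability.} Let $S_k=1+\sum_{j<k}Q_j$. By \eqref{move} and Cauchy--Schwarz, $\norm{z_k}\le C\sqrt{kS_k}$. Since $T_k\to\infty$, \eqref{epocherr} gives, for large $k$,
\[
1+\norm{z_{k+1}}+E^{n_{k+1}}\le C\sqrt{(k+1)S_{k+1}}+M_k/2.
\]
As $kS_k$ is increasing, induction yields $M_k\le C\sqrt{kS_k}$. Hence $\delta_k\le Ck\varrho^{T_k}S_k$. Summing \eqref{epoch}, we get
\[
S_{k+1}\le C+C\sum_{j\le k}j\varrho^{T_j}S_j.
\]
By F3, $\sum_jj\varrho^{T_j}<\infty$, so the discrete Gronwall inequality shows that $S_k$ is bounded. Therefore
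\begin{equation}\label{sum}
\sum_k(Q_k+\delta_k)<\infty.
\end{equation}
In particular, $\alpha^nD^n\to0$, and the recursion for $X^n$ in \eqref{rec} proves (2). By \eqref{epoch}, $U(z_k)$ is bounded above, and \eqref{move} gives (3). When $\ell(k)=0$, all gates open. Thus \eqref{res}, \eqref{epocherr}, \eqref{open}, and \eqref{sum} give (4).

\smallskip\noindent\emph{The thresholds stay small.} Fix $\ell\ge1$. Summing \eqref{pay} over the openings of agent $i$ with probe $\ell$ shows that $N_{i,\ell}\le C/\varepsilon_\ell$ throughout the run. Put
\[
r_\ell=\omega\Big(\sqrt{\varepsilon_\ell\log(2+\ell+C/\varepsilon_\ell)}\Big).
\]
By F1, $r_\ell\to0$ as $\ell\to\infty$. For fixed $\ell$, all gates remain closed in every sufficiently late epoch with $\ell(k)=\ell$. In such an epoch, $\norm{d_i^{n_k''}}\le r_\ell$. By \eqref{res} and \eqref{epocherr},
\begin{equation}\label{cert}
\limsup_{k\to\infty,\ \ell(k)=\ell}R(z_k,\zeta^k)\le C\omega(r_\ell).
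\end{equation}

\noindent\emph{D-stationarity.} Let $x^*$ be a limit point of $\{z^n\}$. By \eqref{move} and \eqref{sum}, it is a limit point of $\{z_k\}$, and $z_{k+1}-z_k\to0$. By F2, for each $\ell\ge1$ there is therefore a subsequence of epochs with $\ell(k)=\ell$ and $z_k\to x^*$. Along it, $x_i^{n_k'}\to x^*$ for all $i$.

Take $\ell$ so large that $2L_\psi(3+\norm{x^*})\norm{u_\ell}\le\varepsilon_\ell$, as F1 allows. By A3, every agent eventually chooses $\zeta_i^+=\xi'$ along this subsequence. These slopes are bounded, and each $\partial\psi_i$ has a closed graph. Passing to a further subsequence in \eqref{cert}, we obtain a vector $\bar\zeta_\ell$ with
\[
\bar\zeta_\ell\in\partial\psi(x^*+u_\ell),\qquad R(x^*,\bar\zeta_\ell)\le C\omega(r_\ell).
\]

Let $d$ be any unit vector. By F1, we can let $\ell\to\infty$ along indices for which $u_\ell/\norm{u_\ell}\to d$ and $\bar\zeta_\ell$ converges, say to $\bar\zeta$. Then $R(x^*,\bar\zeta)=0$, so
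\begin{equation}\label{final}
\bar\zeta\in\partial\psi(x^*),\qquad\bar\zeta-\nabla h(x^*)\in\partial g(x^*).
\end{equation}
Monotonicity gives $\ip{\bar\zeta_\ell-\xi}{u_\ell}\ge0$ for every $\xi\in\partial\psi(x^*)$. Dividing by $\norm{u_\ell}$ and passing to the limit,
\[
\ip{\bar\zeta}{d}=\max_{\xi\in\partial\psi(x^*)}\ip{\xi}{d}=\psi'(x^*;d).
\]
If $d$ points from $x^*$ to another point of $\K$, then \eqref{final} yields
\[
U'(x^*;d)=\ip{\nabla h(x^*)}{d}+g'(x^*;d)-\psi'(x^*;d)\ge\ip{\bar\zeta}{d}-\psi'(x^*;d)=0.
\]
This proves (1).\qed

\medskip
The density of the probe directions was used only in the last step. Suppose instead that $g$ and $\psi$ are separable and that the directions alternate between $\pm(1,\dots,1)/\sqrt m$. Then \eqref{final} holds for the top and bottom corners of the box $\partial\psi(x^*)$. Since $\partial g(x^*)$ is a product of intervals, it contains all of $\partial\psi(x^*)-\nabla h(x^*)$. Hence $x^*$ is again d-stationary.

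\section{Conclusions}

Lipschitz gradients are not needed to compute d-stationary solutions over time-varying digraphs. With $\nu$-H\"older gradients, $\nu<1$, and nonsummable step-sizes decreasing to zero, DSparsA succeeds on every instance exactly when $\sum_n(\alpha^n)^{(1+\nu)/(1-\nu)}<\infty$. With probes and private gates, the same step-size condition and communication protocol also handle nondifferentiable concave terms in the penalty and in the local losses. We have not determined whether the condition remains necessary for nonmonotone step-sizes.

\end{document}
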